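# The width of a useful edge is hard to approximate in planar flow networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An edge of a flow network is useful if it lies on a simple path from the source to the sink. Biedl, Brejová and Vinař test this in linear time in planar networks that have the sink on the outer face and no clockwise cycles. They leave open the version in which capacities are given and the path must be part of a maximum flow. We show that its complexity depends on how much the path has to carry.

If any positive amount will do, one maximum flow computation reduces the problem to theirs, and with integer capacities and $n$ vertices the amount $1/n$ is then attainable. Asking for $1/\lceil n^\gamma\rceil$, for any fixed rational $0\le\gamma<1$, is NP-complete in their class of networks, even with unit capacities. In particular, it is NP-complete there to decide whether a given edge belongs to a maximum family of edge-disjoint simple source-to-sink paths. In the same networks, the largest possible amount cannot be approximated in polynomial time within any constant factor unless P = NP, nor within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms.

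## 1 Background

A *network* is a directed graph $G$ on $n$ vertices with a source $s$, a sink $t$ and positive edge capacities $c$. We write $F$ for the value of a maximum flow. All paths and cycles are directed.

Biedl, Brejová and Vinař [BBV00] call an edge *useful* if some choice of capacities forces every maximum flow to use it. They show that this is the same as lying on a simple path from $s$ to $t$. Testing usefulness is therefore NP-complete in general [FHW80] and polynomial in planar graphs [Sch94]. For a plane graph with $t$ on the outer face and no clockwise cycles, they test one edge in $O(n)$ time [BBV00, Theorem 15].

Later work improved the algorithms. Misiołek and Chen [MC05] gave faster simplification of general networks. Fakcharoenphol, Laekhanukit and Sukprasert [FLS17] remove all useless edges of a planar network in linear time, after a transformation that preserves the flow value.

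These notions ignore the capacities actually given. A version that respects them is proposed in [BBV00]: the edge should be used by a maximum flow that can be decomposed into simple paths. Detecting useless edges under given capacities is the last open problem of that paper. We study this version together with the amount that the path can carry.

**Definition 1** *A* maximum simple flow *is a collection of simple paths from $s$ to $t$, with positive amounts that add up to $F$ and together respect the capacities. The* width *of an edge $e$ is the largest amount on a single path through $e$ in any maximum simple flow. It is $0$ if there is no such path.*

Thus $e$ is useful under the given capacities exactly when its width is positive.

A *cut* is a vertex set $W$ with $s\in W$ and $t\notin W$. Its capacity $c(W)$ is that of the edges leaving it. For a path $P$, let $\mathrm{in}_P(W)$ be the number of edges of $P$ that enter $W$.

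**Lemma 2** *Let $P$ be a simple path from $s$ to $t$, and let $\delta>0$. Then $P$ carries at least $\delta$ in some maximum simple flow if and only if all its edges have capacity at least $\delta$ and*
$$\delta\cdot \mathrm{in}_P(W)\le c(W)-F\qquad\text{for every cut } W. \tag{1}$$

**Proof:** The condition on the edges of $P$ is clearly necessary. Assume it, and lower their capacities by $\delta$. Then $P$ can carry $\delta$ exactly when the remaining network has a flow of value at least $F-\delta$, since we may decompose such a flow and discard its cycles. The path $P$ leaves a cut $W$ exactly $\mathrm{in}_P(W)+1$ times. By the max-flow min-cut theorem, the flow exists exactly when $c(W)-\delta(\mathrm{in}_P(W)+1)\ge F-\delta$ for all $W$. This is (1). $\square$

Suppose the capacities are integers and $k$ is a positive integer. Applying the integrality theorem to the remaining network shows that $e$ has width at least $1/k$ exactly when it is used by a maximum simple flow whose amounts are all multiples of $1/k$. With unit capacities, width 1 means that $e$ belongs to a maximum family of edge-disjoint simple paths from $s$ to $t$.

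We obtain two results.

- In Section 2, we reduce testing for positive width to testing usefulness. With integer capacities, a positive width is at least $1/n$. In the planar class of [BBV00] the test takes $O(n\log n)$ time.

- In Section 3, we show that $1/n$ is essentially the limit, even in that class and with unit capacities. The threshold $1/\lceil n^\gamma\rceil$ is NP-complete for every fixed rational $0\le\gamma<1$. It is also NP-hard to tell width 1 from width below any fixed positive constant. Unless NP has quasi-polynomial algorithms, no polynomial algorithm tells width 1 from width below $2^{-\log^{1-\varepsilon}n}$.

We end with open problems in Section 4.

The closest earlier lower bounds concern several commodities. Naves [Nav12] proved that edge-disjoint routing is NP-complete in planar acyclic graphs with two terminal pairs on the outer face, both with unbounded demand. As we recall it, he also obtains hardness with one demand equal to 1 when cycles are allowed. Chitnis [Chi21] proved W[1]-hardness in the number of pairs for planar acyclic graphs. Those results are about exact integral routing. Our problem has one source and one sink, and it stays hard when the path through $e$ may carry a small fraction of a unit and all other amounts are unrestricted. The vitality of an edge [AFLR19] also depends on the capacities, but it measures whether *every* maximum flow needs the edge, and it is computable in polynomial time.

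We borrow two ideas. Section 2 uses the description of minimum cuts by Picard and Queyranne [PQ80]. Section 3 enlarges a gap by substituting an instance into itself, as has been done for longest paths [KMR97] and min-max shortest paths [KZ09]. Our contribution is a planar acyclic construction that permits such a substitution.

## 2 Finding edges of positive width

Let $G^\circ$ be obtained from $G$ by deleting every edge that enters some minimum cut.

**Theorem 3** *An edge $e$ has positive width if and only if it lies on a simple path from $s$ to $t$ in $G^\circ$. If the capacities are integers, its width is then at least $1/n$. Given a maximum flow, $G^\circ$ can be computed in linear time.*

**Proof:** By (1), a path that carries a positive amount enters no minimum cut. Conversely, let $P$ be a simple path from $s$ to $t$ in $G^\circ$. For a minimum cut, both sides of (1) are zero. For every other cut the right side is positive, so a small enough $\delta>0$ satisfies Lemma 2. With integer capacities we may take $\delta=1/n$, because $P$ has fewer than $n$ edges.

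Now let $f$ be a maximum flow. The minimum cuts are the cuts that no edge of the residual graph leaves [PQ80]. So an edge $(x,y)$ enters a minimum cut exactly when neither $x$ nor $t$ is reachable from $\{s,y\}$ in the residual graph.

If $f(x,y)>0$, then $y$ reaches $x$. If $f(x,y)=0$, then $x$ reaches $y$, so $y$ reaches $x$ exactly when they are in the same strong component. It therefore suffices to compute, in the residual graph, the strong components, the vertices reachable from $s$, and the vertices that reach $t$. $\square$

By [Sch94], positive width can thus be tested in polynomial time in every planar network. If $t$ is on the outer face and there are no clockwise cycles, the same holds for $G^\circ$. The $O(n\log n)$ planar maximum flow algorithm of [BK09], followed by the test of [BBV00], then decides the question in $O(n\log n)$ time.

## 3 Finding edges of large width in planar graphs

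Call a network with a marked edge $e$ *restricted* if

- it is a plane graph without parallel edges, with $s$ and $t$ on the outer face;
- all capacities are 1;
- it has no clockwise cycle, and every cycle contains $e$.

Restricted networks belong to the planar class of [BBV00]. We first express the width of $e$ in terms of an acyclic piece called a block. We then show how blocks combine into larger blocks, and use this to encode a scheduling problem.

### 3.1 Blocks

**Definition 4** *A* block *is an acyclic graph with positive integer capacities, drawn without crossings in a disc. It has four distinct terminals on the boundary of the disc, in the cyclic order* feed, entry, drain, exit. *The feed and the entry have no incoming edges. The drain and the exit have no outgoing edges.*

*The* value $\mathrm{val}(B)$ *of a block $B$ is the value of a maximum flow from the feed to the drain. A* route *is a path from the entry to the exit.*

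By a *minimum cut* of $B$ we mean a vertex set of capacity $\mathrm{val}(B)$ that contains the feed and the exit, but not the drain or the entry. One always exists, since adding the exit to a set or removing the entry from it creates no leaving edge.

We say that $B$ has *toll* $T$, for an integer $T\ge 0$, if both of the following hold.

- **(T1)** Every route has at least $T$ edges leaving some minimum cut. The cut may depend on the route.
- **(T2)** There is a route such that, after the capacities of its edges are lowered by 1, a flow of value $\mathrm{val}(B)-T$ from the feed to the drain remains.

These conditions imply $T\le\mathrm{val}(B)$. The *trivial block* consists of the four terminals and one edge of capacity 1 from the entry to the exit. Its value and toll are 0. We write $\|B\|$ for the total capacity of $B$. In all our blocks, only terminals can be isolated vertices.

**Lemma 5** *Let $B$ be a block of positive value with toll $T$, and let $d$ be a positive integer. From $B$ and $d$ one can construct a restricted network with $O(\|B\|+d)$ vertices whose marked edge has width*
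$$\min\{1,\ d/(T+1)\}.$$

**Proof:** Let $s,w,v,b$ be the feed, entry, drain and exit of $B$. Add a sink $t$ and five edges:

| edge | $e=(v,w)$ | $(s,v)$ | $(v,t)$ | $(s,b)$ | $(b,t)$ |
|---|---|---|---|---|---|
| capacity | $1$ | $d$ | $\mathrm{val}(B)$ | $1$ | $1$ |

A maximum flow of $B$ continued along $(v,t)$, together with the path $s,b,t$, saturates both edges into $t$. Hence $F=\mathrm{val}(B)+1$.

*Upper bound.* Suppose a simple path through $e$ carries $\delta$. Then $\delta\le c(e)=1$. After $e$ the path cannot return to $v$, so it follows a route of $B$. Let $W$ be the cut given for this route by (T1). The route starts outside $W$ and ends inside it, so it enters $W$ at least $T+1$ times. In the whole network, $c(W)=\mathrm{val}(B)+d+1=F+d$. Lemma 2 gives $\delta(T+1)\le d$.

*Lower bound.* Let $\delta=\min\{1,d/(T+1)\}$. Send $\delta$ along $s,v,w$, then along the route from (T2), and then along $(b,t)$. Take $\delta$ times the flow from (T2) plus $1-\delta$ times a maximum flow of $B$. This flow fits in the remaining capacities of $B$ and has value $\mathrm{val}(B)-\delta T$.

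The edge $(s,v)$ has $d-\delta\ge\delta T$ units left. So we can still bring $\mathrm{val}(B)$ units to $v$ and on to $t$. Another $1-\delta$ units go along $s,b,t$. The remaining network thus has a flow of value $F-\delta$, as required.

*The drawing.* Put $s,w,v,b$ at the left, bottom, right and top of the disc, and draw the new edges outside it. Draw $e$ around the lower right, and $(s,v)$ around the bottom, enclosing $e$. Draw $(s,b)$ around the upper left, and put $t$ at the upper right. There are no crossings, and $s$ and $t$ lie on the outer face.

Every simple cycle consists of $e$ and a path within the disc. Its interior contains the region between $e$ and the disc, so all cycles have the same orientation. Reflect the drawing if that orientation is clockwise.

Finally, replace each edge other than $e$, of capacity $a$, by $a$ parallel paths of two unit edges. A simple path uses at most one member of each such bundle. If it carries $\delta\le1$ through the bundle, it leaves room for exactly $a-\delta$. The width of $e$ is therefore unchanged. $\square$

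### 3.2 Arrays of blocks

Let $B_{ij}$ be blocks with tolls $T_{ij}$, for $1\le i\le q$ and $1\le j\le r$. We combine them into a block $A$, called their *array*. A route of $A$ will have to traverse one of $B_{1j},\dots,B_{qj}$ for each $j$. Tolls with the same index $i$ will add up, and only the largest of the $q$ sums will count. Accordingly, put
$$\mu=\min_{\varphi}\ \max_{1\le i\le q}\ \sum_{j:\,\varphi(j)=i}T_{ij},$$
where $\varphi$ ranges over all maps from $\{1,\dots,r\}$ to $\{1,\dots,q\}$.

**The graph.** There are $r$ *storeys*. Storey $j$ has the following five paths, except that $Z_r$ is omitted. We add a superscript $j$ to a vertex when its storey is not clear from the context.
$$
\begin{aligned}
X_j&:\ x_0\to x_1\to\dots\to x_q\\
L_j&:\ l_q\to l'_q\to l_{q-1}\to l'_{q-1}\to\dots\to l_0\to l'_0\\
U_j&:\ u_q\to u'_q\to u_{q-1}\to u'_{q-1}\to\dots\to u_0\to u'_0\\
Y_j&:\ y_0\to y_1\to\dots\to y_q\\
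Z_j&:\ z_0\to z_1\to\dots\to z_q
\end{aligned}
$$
These paths are connected as follows; see Figure 1.

1. For $0\le i\le q$, add the edges needed to complete the paths
$$x_i\to l_i\to l'_i\to u_i\to u'_i\to y_i\quad\text{in each storey},\qquad x_i^{j+1}\to z_i^j\to y_i^j\quad(j<r).$$
We call these paths *posts*.
2. For $j<r$, add an edge from the end of $L_j$ to the start of $Z_j$, and one from the end of $Z_j$ to the start of $U_{j+1}$.
3. Add four new terminals. The feed has an edge to the start of every $X_j$, and the end of every $Y_j$ has an edge to the drain. The entry has an edge to the start of $U_1$, and the end of $L_r$ has an edge to the exit.
4. Insert $B_{ij}$ in storey $j$. Identify its feed with $l_{i-1}$, its entry with $u_i$, its drain with $u'_i$, and its exit with $l'_{i-1}$.

```
Z      z0 -----------> z1 -----------> z2
       |               |               |
       v               v               v
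Y      y0 -----------> y1 -----------> y2 ---> drain
       ^               ^               ^
       |               |               |
U      u0' <-- u0 <--- u1' <-- u1 <--- u2' <-- u2
             ^               ^               ^
           /      B_1j     /      B_2j     /
L      l0' <-- l0 <--- l1' <-- l1 <--- l2' <-- l2
               ^               ^               ^
               |               |               |
X    feed ---> x0 -----------> x1 -----------> x2
```

Figure 1: Storey $j$ for $q=2$. The edges of step 2 and the edges from $X_{j+1}$ down to $Z_j$ are not shown.

**The capacities.** Let $M=1+\sum_{i,j}\mathrm{val}(B_{ij})$, so that $M-1\ge\sum_{i,j}T_{ij}$. We first define a flow $g$ from the feed to the drain of $A$.

Send $M$ units along every post. Send an integral maximum flow through every $B_{ij}$, arriving by $(x_{i-1},l_{i-1})$ and leaving by $(u'_i,y_i)$. Supply all of this from the feed along the paths $X_j$, and take it to the drain along the paths $Y_j$. Let $\Gamma$ be the value of $g$.

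Call an edge *heavy* if it lies on a post, leaves the feed of $A$, or enters the drain of $A$. Every heavy edge has $g\ge M$. The capacities are as follows.

- Edges of the blocks $B_{ij}$ keep their capacities.
- Edges of $X_j$ and $Y_j$ get capacity $g$.
- Heavy edges get capacity $g+M$.
- All other edges have $g=0$ and get capacity 1.

Let *column* $K_i$ consist of the vertices $x_i,l_i,l'_i,u_i,u'_i,y_i,z_i$ of all storeys. We include the feed in $K_0$ and the drain in $K_q$. Ignoring directions, the heavy edges within each column connect it.

Let $R_i$ be the total capacity of the edges of the paths $X_j$ and $Y_j$ that go from $K_{i-1}$ to $K_i$. Each unit of $g$ passes from $K_{i-1}$ to $K_i$ exactly once, either on such an edge or through a block $B_{ij}$. Hence
$$\Gamma=R_i+\sum_{j}\mathrm{val}(B_{ij})\qquad(1\le i\le q). \tag{2}$$

**Lemma 6** *The array $A$ is a block, and $\|A\|\le\sum_{i,j}\|B_{ij}\|+O(q^2rM)$.*

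**Proof:** Draw $X_1,L_1,U_1,Y_1,Z_1,X_2,\dots$ as horizontal rows from bottom to top, with $i$ increasing to the right. The edges added in step 1 join neighbouring rows in the order of the columns, so they do not cross. The vertices
$$u_i,\ u'_i,\ u_{i-1},\ l'_{i-1},\ l_{i-1},\ l'_i$$
bound a face. The terminals of $B_{ij}$ appear on it in the required cyclic order, so $B_{ij}$ or its mirror image fits inside.

Put the feed at the left and the drain at the right. The edge from $L_j$ to $Z_j$ passes the left ends of $U_j$ and $Y_j$, which have no edges from the feed. The edge from $Z_j$ to $U_{j+1}$ passes the right ends of $X_{j+1}$ and $L_{j+1}$, which have no edges to the drain. In the same way, the entry can be placed at the bottom and the exit at the top. This is a drawing in a disc with the terminals in the required order.

For acyclicity, list the feed and the entry first, followed by all paths $X_j$. Then, for $j=1,\dots,r$, list

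- $l_q,\ l'_q$;
- for $i=q,\dots,1$: the vertices $u_i$ and $l_{i-1}$, the non-terminals of $B_{ij}$ in topological order, and then $u'_i$ and $l'_{i-1}$;
- $u_0,\ u'_0$, and $Z_j$ if $j<r$.

Finish with all paths $Y_j$, the drain and the exit. Every edge points forward in this list.

There are $O(qr)$ new edges, each of capacity $O(qM)$. This gives the bound on $\|A\|$. $\square$

The next two lemmas show that $A$ has toll $r-1+\mu$.

**Lemma 7** *The value of $A$ is $\Gamma+r-1$, and every route of $A$ has at least $r-1+\mu$ edges leaving some minimum cut.*

**Proof:** For each $j<r$, add to $g$ one unit from the feed through $x_0^{j+1}$, along $Z_j$, and through $y_q^j$ to the drain. These paths are edge-disjoint, and they use only heavy edges and edges of the $Z_j$. So $\mathrm{val}(A)\ge\Gamma+r-1$.

The array has a route, since every $B_{ij}$ has one. Let $Q$ be any route. It avoids the paths $X_j$, which cannot be reached from the entry, and the paths $Y_j$, from which the exit cannot be reached. It therefore visits the storeys in order. In storey $j$ it goes from $u_q$ to $l'_0$, and for $j<r$ it then uses all of $Z_j$.

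Consider the first vertex of $Q$ on $L_j$. It is reached by an edge of some block $B_{ij}$, so it is the exit of that block. The feed of that block also lies on $L_j$ and has not been visited yet. So $Q$ last came into $B_{ij}$ through its entry, and $Q$ contains a route of $B_{ij}$. Put $\varphi(j)=i$.

By the definition of $\mu$, we can fix an $i$ with $\sum_{j:\varphi(j)=i}T_{ij}\ge\mu$. For every $j$ choose a minimum cut $W_j$ of $B_{ij}$. If $\varphi(j)=i$, choose it by (T1) so that at least $T_{ij}$ edges of $Q$ within $B_{ij}$ leave it.

Let $W$ consist of the exit of $A$, the columns $K_0,\dots,K_{i-1}$, all blocks $B_{i'j}$ with $i'<i$, and all sets $W_j$. These choices agree on shared vertices, because the feed and exit of $B_{ij}$ lie in $K_{i-1}$, while its drain and entry lie in $K_i$.

The edges leaving $W$ are one edge of each $X_j$, $Y_j$ and $Z_j$, and the edges of each $B_{ij}$ that leave $W_j$. By (2), $c(W)=\Gamma+r-1$. So this is the value of $A$, and $W$ is a minimum cut. The route $Q$ leaves $W$ once on each $Z_j$, and at least $\mu$ times within the blocks. $\square$

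**Lemma 8** *There is a route of $A$ such that, after the capacities of its edges are lowered by 1, a flow of value $\Gamma-\mu$ remains.*

**Proof:** Let $\varphi$ attain $\mu$. In storey $j$, follow $U_j$ to $u_{\varphi(j)}$, take the route of $B_{\varphi(j),j}$ given by (T2), and follow $L_j$ to its end. Join these pieces through the paths $Z_j$, and add the edges at the entry and the exit. Let $c'$ be the lowered capacities.

Under $c'$, the block $B_{ij}$ admits a flow of value $\mathrm{val}(B_{ij})-T_{ij}$ if $\varphi(j)=i$, and of value $\mathrm{val}(B_{ij})$ otherwise. Outside the blocks we have $c'\ge g$, and on heavy edges $c'\ge g+M-1$.

Let $W$ be any vertex set that contains the feed of $A$ but not its drain. By the max-flow min-cut theorem, it suffices to show $c'(W)\ge\Gamma-\mu$.

*Case 1: No heavy edge enters or leaves $W$.* Then every column lies wholly inside or wholly outside $W$. Column $K_0$ is inside and $K_q$ is outside, so for some $i$ column $K_{i-1}$ is inside and $K_i$ is outside. The edges counted in $R_i$ leave $W$ and have kept their capacities. Moreover, for every $j$ the set $W$ contains the feed of $B_{ij}$ but not its drain. By (2),
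$$c'(W)\ \ge\ R_i+\sum_j\mathrm{val}(B_{ij})-\sum_{j:\,\varphi(j)=i}T_{ij}\ \ge\ \Gamma-\mu .$$

*Case 2: Some heavy edge enters or leaves $W$.* Define the *surplus* of an edge to be $c'-g$ if it leaves $W$, $g$ if it enters $W$, and $0$ otherwise. The net flow of $g$ out of $W$ is $\Gamma$, so $c'(W)$ equals $\Gamma$ plus the total surplus. Outside the blocks every surplus is nonnegative, and the heavy edge contributes at least $M-1$.

The total surplus of $B_{ij}$ is the capacity $c'$ of its edges leaving $W$, minus the net flow of $g$ out of $W$ on its edges. If $W$ contains the feed of $B_{ij}$ but not its drain, this net flow is $\mathrm{val}(B_{ij})$ and the capacity is at least $\mathrm{val}(B_{ij})-T_{ij}$. Otherwise the net flow is at most 0. In both cases the block contributes at least $-T_{ij}$. Hence
$$c'(W)\ \ge\ \Gamma+M-1-\sum_{i,j}T_{ij}\ \ge\ \Gamma. \qquad\square$$

Since $\Gamma-\mu=\mathrm{val}(A)-(r-1+\mu)$, Lemmas 7 and 8 give (T1) and (T2) for $A$. Thus
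$$\mathrm{toll}(A)+1=r+\min_{\varphi}\ \max_i\sum_{j:\,\varphi(j)=i}T_{ij}. \tag{3}$$
Building $A$ requires maximum flows of the blocks $B_{ij}$, but not their tolls.

### 3.3 The reduction

We use the following result of Lenstra, Shmoys and Tardos [LST90]. There are $q$ machines and $r$ jobs, and job $j$ takes a positive integer time $p_{ij}$ on machine $i$. It is NP-complete to decide whether the jobs can be assigned so that every machine has total time at most 2. Times above 3 can be replaced by 3, so we assume $p_{ij}\in\{1,2,3\}$. Put $N=\max\{q,r,2\}$.

**Lemma 9** *There is a constant $C$ with the following property. Given such an instance and integers $k,h\ge1$, one can construct, in time polynomial in $kN^h$, a restricted network with at most $kN^{Ch}$ vertices whose marked edge has*

- *width at least $1/k$, if the answer is yes;*
- *positive width at most $(5/6)^h/k$, if the answer is no.*

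**Proof:** The *$p$-fold stack* of a block is the array with $q=1$ and $p$ storeys, each holding a copy of that block. If the block has toll $T$, then by (3) the stack has toll $p(T+1)-1$.

Let $H_0$ be the $k$-fold stack of the trivial block. For $a\ge1$, let $H_a$ be the array in which $B_{ij}$ is the $2rp_{ij}$-fold stack of $H_{a-1}$. Write $\theta_a=\mathrm{toll}(H_a)+1$. Then $\theta_0=k$, and (3) gives
$$\theta_a=r+\min_\varphi\ \max_i\sum_{j:\,\varphi(j)=i}\bigl(2rp_{ij}\,\theta_{a-1}-1\bigr).$$
If the answer is yes, then $\theta_a\le r+4r\theta_{a-1}\le5r\theta_{a-1}$. If the answer is no, every assignment gives some machine total time at least 3, using at most $r$ jobs. Then $\theta_a\ge6r\theta_{a-1}$.

So $\theta_h\le(5r)^hk$ in the first case and $\theta_h\ge(6r)^hk$ in the second. Lemma 5, applied to $H_h$ with $d=(5r)^h$, gives the stated widths.

It remains to bound the size. In the construction of $H_0$ we have $M=1$, so $\|H_0\|=O(k)$ by Lemma 6. In every array $M\le1+\sum_{i,j}\|B_{ij}\|$. Hence a stack of at most $6r$ copies of $H_{a-1}$ has total capacity $O(r^2\|H_{a-1}\|)$, and
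$$\|H_a\|=O\bigl(q^3r^4\,\|H_{a-1}\|\bigr).$$
Together with $d\le N^{4h}$, this bounds the number of vertices by $kN^{Ch}$ for a suitable $C$. The construction only copies graphs and computes maximum flows, so it takes time polynomial in this bound. $\square$

**Theorem 10** *The following hold for the width of the marked edge in restricted networks with $n$ vertices.*

*(a) For every fixed rational $0\le\gamma<1$, it is NP-complete to decide whether the width is at least $1/\lceil n^\gamma\rceil$. In particular, it is NP-complete to decide whether the edge belongs to a maximum family of edge-disjoint simple paths from $s$ to $t$.*

*(b) For every constant $\rho>1$, it is NP-hard to distinguish width 1 from width less than $1/\rho$.*

*(c) For every fixed $0<\varepsilon<1$, no polynomial-time algorithm distinguishes width 1 from width less than $2^{-\log^{1-\varepsilon}n}$, unless every problem in NP can be solved in deterministic quasi-polynomial time.*

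**Proof:** (a) A path through $e$ is a certificate. As in the proof of Lemma 2, it is checked by one maximum flow computation.

For hardness, put $n=N^{\lceil (C+1)/(1-\gamma)\rceil}$ and $k=\lceil n^\gamma\rceil$. Then $kN^C\le2n^\gamma N^C\le n$. Apply Lemma 9 with $h=1$, and subdivide an edge other than $e$ until there are exactly $n$ vertices. The width is at least $1/k$ if and only if the scheduling instance has answer yes. The statement about edge-disjoint paths is the case $\gamma=0$.

(b) Apply Lemma 9 with $k=1$ and a constant $h$ such that $(6/5)^h>\rho$. With unit capacities, no width exceeds 1.

(c) Apply Lemma 9 with $k=1$ and $h=\lceil(\log N)^{1/\varepsilon}\rceil$. The size of the network and the time to build it are quasi-polynomial in $N$. Since $\log n\le Ch\log N\le Ch^{1+\varepsilon}$, we have $\log^{1-\varepsilon}n=O(h^{1-\varepsilon^2})$. For large $N$ this is less than $h\log(6/5)$, so $(5/6)^h<2^{-\log^{1-\varepsilon}n}$. An algorithm as in the statement would therefore solve the scheduling problem in quasi-polynomial time. $\square$

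The bound $1/n$ of Theorem 3 is also tight up to a constant factor, with no complexity assumption. Lemma 5, applied to $H_0$ with $d=1$, gives a restricted network with $O(k)$ vertices and an edge of width exactly $1/k$.

## 4 Conclusion

The planar test of [BBV00] extends to given capacities as long as the path through the edge may carry an arbitrarily small amount, or $1/n$ when the capacities are integers. Unless P = NP, it has no polynomial-time extension to maximum simple flows whose amounts must be integers, half-integers, or multiples of $1/\lceil n^\gamma\rceil$ for a fixed rational $0\le\gamma<1$. The hard networks have unit capacities and become acyclic when the tested edge is deleted.

The following problems remain open.

- With unit capacities, Theorem 3 approximates the width in planar networks within a factor $n$. Can this be improved, or can Theorem 10(c) be raised to a polynomial factor?
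- In our drawing, $s$ and $t$ lie on the outer face but $e$ does not. Can the width be computed in polynomial time when all three lie on one face?
- The union of the paths in a maximum simple flow may contain cycles. A stricter reading of the definition in [BBV00] forbids this. What is the complexity of that version in planar networks?
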